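# Sharp Fluctuation Bounds for the Hierarchical Variational Inequality Problem with Generalized Lipschitzian Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the hierarchical variational inequality problem with a Lipschitzian monotone lower-level mapping and a hemicontinuous, $\gamma$-strongly monotone upper-level mapping $F$. Without an error bound, strong convergence has no uniform rate. We determine instead how many times the iterates may be forced to move by a distance $\varepsilon$. Fix $\beta>\gamma$, $M>0$, and bounds on the solution and on the value of $F$ there. In an infinite-dimensional Hilbert space, the least worst-case number of such fluctuations, over all deterministic strongly convergent methods, is $\exp\big((\pi/\sqrt2+o(1))M/(\gamma\varepsilon)\big)$ for the generalized Lipschitzian class $\|Fx-Fy\|\le\beta\|x-y\|+M$. It is $\exp(\Theta(\varepsilon^{h-1}))$ when $M$ is replaced by $M\|x-y\|^h$ with $0<h<1$, and $\Theta(\varepsilon^{-\pi/\arcsin(\gamma/\beta)})$ for $\beta$-Lipschitzian mappings. With suitable parameters, the multi-step inertial regularized Popov's method attains all three bounds.

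**Keywords:** hierarchical variational inequality problem; generalized Lipschitzian mapping; regularized Popov's method; fluctuation bound; metastability

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. Given $A:\mathcal H\to\mathcal H$, we write $VI(A,\mathcal C)$ for the set of all $y\in\mathcal C$ with

$$\langle Ay,w-y\rangle\ge0,\quad\forall w\in\mathcal C.\tag{1}$$

A strongly monotone mapping $F$ can be used to select one of these points. This gives the hierarchical variational inequality problem (HVIP): find $w^*\in VI(A,\mathcal C)$ with

$$\langle Fw^*,z-w^*\rangle\ge0,\quad\forall z\in VI(A,\mathcal C).\tag{2}$$

For Lipschitzian monotone $A$, Popov [1] solved (1) with one evaluation of $A$ per step:

$$w_{n+1}=P_{\mathcal C}(w_n-\lambda Az_n),\qquad z_{n+1}=P_{\mathcal C}(w_{n+1}-\lambda Az_n).$$

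Malitsky and Semenov [2] replaced one of the projections by a projection onto a half-space. Hieu and Moudafi [3] added a vanishing multiple of $F$ and so reached the solution of (2). Following Jiang et al. [4], Wang, Gao and Jiang [5] introduced multi-step inertia into this scheme. They proved strong convergence when $F$ is only hemicontinuous, strongly monotone and generalized Lipschitzian.

That theorem reads the same for Lipschitzian and for generalized Lipschitzian mappings. This leaves two questions. What quantitative guarantee lies behind the convergence? What does the larger class of mappings cost?

Rates for gap functions and residuals were obtained for Lipschitzian mappings by Samadi and Yousefian [6], Dvurechensky et al. [7] and Boţ et al. [8]. Without an error bound, such quantities do not control $\|w_n-w^*\|$. Indeed, no uniform rate exists; see Zhang et al. [9] and Remark 3 below. A method can appear to have settled for as long as one likes and then move again.

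The usual substitute for a rate in this situation is a bound on the number of *$\varepsilon$-fluctuations*, that is, of successive moves of length at least $\varepsilon$ [10,11]. For $F=I-u$, a bound of order $\varepsilon^{-2}$ for the regularization path is implicit in Kohlenbach [12]. Körnlein [13] and Kohlenbach and Pinto [14] obtained rates of metastability, a weaker kind of estimate, for the hybrid steepest descent and viscosity methods. These works use Lipschitzian selection mappings. We know of no earlier fluctuation bound for the generalized Lipschitzian class.

In this article, we answer both questions. Let $F$ be hemicontinuous and $\gamma$-strongly monotone, let $\beta>\gamma$, and fix bounds on $w^*$ and $Fw^*$ as in condition (C₃) below. Let $\mathcal N^*(\varepsilon)$ be the least worst-case number of $\varepsilon$-fluctuations of a deterministic strongly convergent method that accesses $A$ through its values. If $\dim\mathcal H=\infty$, then as $\varepsilon\to0$:

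| Bound on $\Vert Fx-Fy\Vert$, with $d=\Vert x-y\Vert$ | $\mathcal N^*(\varepsilon)$ |
|---|---|
| $\beta d+M$, where $M>0$ | $\exp\big((\pi/\sqrt2+o(1))\,M/(\gamma\varepsilon)\big)$ |
| $\beta d+Md^h$, where $M>0$, $0<h<1$ | $\exp(\Theta(\varepsilon^{h-1}))$ |
| $\beta d$ | $\Theta(\varepsilon^{-\pi/\arcsin(\gamma/\beta)})$ |

The upper bounds hold in every dimension, and the algorithm of [5] attains them with suitable parameters. Hence the passage to generalized Lipschitzian mappings has an exponential cost, and no choice of inertia avoids it.

Several ideas in the proofs have precedents. The kernel in Lemma 4 refines the Hilbert kernel used for triangular truncation [15]. The extremal curves are screw lines in the sense of [16]. The lower bound uses a resisting oracle [17], with Moreau smoothing as in [18]. Related geometric questions appear for linear Galerkin methods [19] and for vertical curves in the Heisenberg group [20].

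Section 2 collects definitions and lemmas. Section 3 proves the upper bounds. Section 4 constructs the examples that give the lower bounds, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** A mapping $F:\mathcal H\to\mathcal H$ is

(i) *$\gamma$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$, where $\gamma>0$, and *monotone* if this holds with $\gamma=0$;

(ii) *generalized Lipschitzian* if $\|Fx-Fy\|\le\beta\|x-y\|+M$ for all $x,y$ and some constants $\beta,M$;

(iii) *hemicontinuous* if it is weakly continuous along every line.

In [5], the two constants in (ii) are equal. We separate them because they play different roles.

**Definition 2.** Let $x=(x_t)$ be a family in $\mathcal H$ indexed by a totally ordered set.

(i) Its *number of $\varepsilon$-fluctuations* $\mathcal N_\varepsilon(x)$ is the supremum of all $J$ for which there are indices

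$$s_1<t_1\le s_2<t_2\le\dots\le s_J<t_J\tag{3}$$

with $\|x_{t_k}-x_{s_k}\|\ge\varepsilon$ for every $k$.

(ii) It is an *$F$-chain* if $\langle Fx_s,x_t-x_s\rangle\ge0$ whenever $s<t$.

**Lemma 1** ([4,5]). *Let $A$ be Lipschitzian on $\mathcal H$ and monotone on $\mathcal C$, with $VI(A,\mathcal C)\ne\emptyset$. Let $F$ be hemicontinuous, generalized Lipschitzian and strongly monotone. Then (2) has a unique solution $w^*$. For each $\alpha>0$, the set $VI(A+\alpha F,\mathcal C)$ consists of one point $y_\alpha$, and $y_\alpha\to w^*$ as $\alpha\to0$.*

We call $(y_\alpha)$ the *regularization path*, and we order it by decreasing $\alpha$.

**Lemma 2.** *Suppose that finitely many pairs $(x_i,g_i)$ satisfy $\langle g_i-g_j,x_i-x_j\rangle>0$ for $i\ne j$. Then there is a Lipschitzian monotone mapping $\Psi:\mathcal H\to\operatorname{conv}\{g_i\}$ with $\Psi x_i=g_i$.*

**Proof.** For small $c>0$, the pairs $(g_i,x_i-cg_i)$ form a monotone set. Every nonempty monotone set has a maximal monotone extension $T$ whose domain lies in the closed convex hull of the original domain [21, Chapter II]. By Minty's theorem, $\Psi=(cI+T)^{-1}$ is defined everywhere. It is monotone and $1/c$-Lipschitzian, takes values in the domain of $T$, and maps $x_i$ to $g_i$. $\square$

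**Lemma 3.** *For $\delta>0$, a finite sequence $x$ can be cut into consecutive blocks $x^{(i)}$ of diameter at most $2\delta$ such that*

$$1+\mathcal N_\varepsilon(x)\le(1+\mathcal N_\delta(x))\max_i\big(1+\mathcal N_\varepsilon(x^{(i)})\big).$$

**Proof.** Start a new block at the first point whose distance from the first point of the current block is at least $\delta$. There are at most $1+\mathcal N_\delta(x)$ blocks. Each pair in (3) lies in one block or crosses a boundary between blocks, and each boundary is crossed by at most one pair. $\square$

For summable weights $\kappa_j\ge0$, $j\ge1$, put

$$U(\omega)=\sum_j\kappa_j(1-\cos j\omega),\qquad W(\omega)=\sum_j\kappa_j\sin j\omega.$$

**Lemma 4.** *Let $m\ge1$ be real. Take $\kappa_j=j^{-1}\log(m/j)$ for $j\le m$, and $\kappa_j=0$ otherwise. Then*

$$\sum_j\kappa_j\ge\tfrac12\log^2m,\qquad\sum_jj\kappa_j\le m,\qquad|W|\le\frac{\pi}{\sqrt2}\sqrt U+11.$$

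**Proof.** For any numbers $c_j$,

$$\sum_j\kappa_jc_j=\int_1^m\Big(\sum_{j\le r}\frac{c_j}j\Big)\frac{dr}r.\tag{4}$$

The choices $c_j=1$ and $c_j=j$ give the first two claims.

For the third, we may assume $0<\omega\le\pi$. Put $r_0=\max\{1,1/\omega\}$ and $u=\max\{0,\log(m/r_0)\}$. We use the classical formulas

$$\sum_{j\ge1}\frac{e^{ij\omega}}j=-\log\Big(2\sin\frac\omega2\Big)+i\,\frac{\pi-\omega}2,\qquad\Big|\sum_{j>r}\frac{e^{ij\omega}}j\Big|\le\frac{\pi}{r\omega},$$

where the second follows from Abel summation. For $r\ge r_0$ they give

$$\Big|\sum_{j\le r}\frac{\sin j\omega}j\Big|\le\frac\pi2+\frac\pi{r\omega},\qquad\sum_{j\le r}\frac{1-\cos j\omega}j\ge\log\frac{2r\omega}\pi-\pi\ge\log\frac r{r_0}-4.$$

The sine sum is also at most $r\omega$ in absolute value, and the second sum is always nonnegative. Thus (4) yields $|W|\le1+\pi+\pi u/2$ and $U\ge\frac12\max\{0,u-4\}^2$. Hence $u\le4+\sqrt{2U}$, and the claim follows from $1+3\pi<11$. $\square$

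## 3. Main Results

Fix constants $L,R>0$, $0<\gamma<\beta$, $M\ge0$ and $0\le h<1$. Let $\mathcal P$ be the class of problems (2) that satisfy the following conditions.

- **(C₁)** $A$ is $L$-Lipschitzian on $\mathcal H$, and its restriction to $\mathcal C$ is monotone.
- **(C₂)** $F$ is hemicontinuous and $\gamma$-strongly monotone, and $\|Fx-Fy\|\le\beta\|x-y\|+M\|x-y\|^h$ for $x\ne y$.
- **(C₃)** $VI(A,\mathcal C)\ne\emptyset$, $\|w^*\|\le R$ and $\|Fw^*\|\le\beta R+M$.

We also set

$$q=\frac{\pi}{\arcsin(\gamma/\beta)}>2.$$

**Remark 1.** The case $h=0$ is the generalized Lipschitzian class, and $M=0$ is the Lipschitzian class. In every case $\|Fx-Fy\|\le(\beta+M)\|x-y\|+M$, so Lemma 1 applies. Every problem considered in [5] belongs to some class $\mathcal P$.

We recall the method of [5]. A fraction with zero denominator is read as $+\infty$.

---

**Algorithm 1** ([5]). Multi-step inertial regularized Popov's method.

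**Initialization.** Choose $N\ge1$, $\lambda_0,\lambda_1>0$, $\mu\in(0,\sqrt2-1)$, $\theta_i\ge0$ and $w_0,z_0,u_0\in\mathcal H$. Put $w_1=P_{\mathcal C}[u_0-\lambda_0(Az_0+\alpha_0Fu_0)]$. For $n\ge1$, repeat the following steps.

**Step 1.** With $\theta_{i,n}=\min\{\theta_i,\ \sigma_{i,n}/\|w_{n+1-i}-w_{n-i}\|\}$, put

$$u_n=w_n+\sum_{i=1}^{\min\{N,n\}}\theta_{i,n}(w_{n+1-i}-w_{n-i}).$$

**Step 2.** Put

$$\begin{aligned}
z_n&=P_{\mathcal C}[u_n-\lambda_n(Az_{n-1}+\alpha_nFu_n)],\\
T_n&=\{w:\langle u_n-\lambda_n(Az_{n-1}+\alpha_nFu_n)-z_n,\,w-z_n\rangle\le0\},\\
w_{n+1}&=P_{T_n}[u_n-\lambda_n(Az_n+\alpha_nFu_n)].
\end{aligned}$$

**Step 3.** Put $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|z_n-z_{n-1}\|/\|Az_n-Az_{n-1}\|\}$.

---

We use the following parameters.

- **(C₄)** $\alpha_n=(n+1)^{-p}$ with $0<p<1$, $\sigma_{i,n}\ge0$, and $\sum_{i=1}^N\sigma_{i,n}\le\sigma/n$ for a constant $\sigma$.

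Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the constants defining $\mathcal P$ and on the parameters and starting points of the algorithm.

**Lemma 5.** *For every problem in $\mathcal P$, the regularization path is an $F$-chain. There are constants $D_0,G$, depending only on $\gamma,\beta,M,R$, such that for $\alpha>\alpha'>0$,*

$$\|y_\alpha-w^*\|\le\frac{D_0}2,\qquad\|Fy_\alpha\|\le G,\qquad\|y_\alpha-y_{\alpha'}\|\le\frac G\gamma\cdot\frac{\alpha-\alpha'}\alpha.$$

**Proof.** Put $y_0=w^*$, take $\alpha>\alpha'\ge0$, and let $d=y_{\alpha'}-y_\alpha$. Adding the two variational inequalities and using the monotonicity of $A$ gives $\alpha\langle Fy_\alpha,d\rangle\ge\alpha'\langle Fy_{\alpha'},d\rangle$. Since $\langle Fy_{\alpha'}-Fy_\alpha,d\rangle\ge\gamma\|d\|^2$, we get

$$(\alpha-\alpha')\langle Fy_\alpha,d\rangle\ge\alpha'\gamma\|d\|^2,\qquad(\alpha-\alpha')\langle Fy_{\alpha'},d\rangle\ge\alpha\gamma\|d\|^2.$$

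The first inequality is the chain property. The second, with $\alpha'=0$, gives $\|y_\alpha-w^*\|\le\|Fw^*\|/\gamma$. So (C₂) and (C₃) provide $D_0$ and $G$. The second inequality then gives the last claim. $\square$

The next two lemmas concern an arbitrary $F$-chain $(x_t)$, where $F$ is $\gamma$-strongly monotone, the chain has diameter at most $D$, and $\|Fx_t\|\le G$. Fix indices as in (3), with $J\ge1$, and put

$$g_t=Fx_t-\gamma x_t,\qquad d_k=\|x_{t_k}-x_{s_k}\|,\qquad v=\frac1{2J}\sum_{k=1}^Jd_k^2.$$

Let $\bar x_k=(x_{s_k}+x_{t_k})/2$ and $\bar g_k=(g_{s_k}+g_{t_k})/2$, with $k$ read modulo $J$. In the complexification of $\mathcal H$, write

$$\bar x_k=\sum_\omega\hat x(\omega)e^{ik\omega},\qquad\bar g_k=\sum_\omega\hat g(\omega)e^{ik\omega},\qquad\omega\in\tfrac{2\pi}J\mathbb Z\cap(-\pi,\pi].$$

**Lemma 6.** *For summable weights $\kappa_j\ge0$, let $X=\big(\sum_\omega U\|\hat x\|^2\big)^{1/2}$. Then*

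$$\gamma X^2+\frac{\gamma v}2\sum_j\kappa_j\le\sum_\omega|W|\,\|\hat g\|\,\|\hat x\|+GD\sum_j\kappa_j\min\{j/J,1\}.\tag{5}$$

**Proof.** Define

$$\Gamma(s,t)=\langle Fx_s+Fx_t,x_t-x_s\rangle-\gamma\|x_t-x_s\|^2.$$

Strong monotonicity gives $\Gamma(s,t)\ge2\langle Fx_s,x_t-x_s\rangle$. Hence $\Gamma(s,t)\ge0$ for $s\le t$, and $\Gamma(s,t)\ge-2GD$ always. Expanding the inner product, we also have

$$\Gamma(s,t)=\langle Fx_t,x_t\rangle-\langle Fx_s,x_s\rangle+\langle g_s,x_t\rangle-\langle g_t,x_s\rangle-\gamma\|x_t-x_s\|^2.\tag{6}$$

Fix $j\ge1$. Average (6) over $k=1,\dots,J$ and over the four choices $s\in\{s_k,t_k\}$, $t\in\{s_{k+j},t_{k+j}\}$. The first two terms cancel. The average of $\|x_t-x_s\|^2$ is $V_j+v$, where

$$V_j=\frac1J\sum_k\|\bar x_{k+j}-\bar x_k\|^2=2\sum_\omega(1-\cos j\omega)\|\hat x\|^2.$$

We have $s\le t$ unless $k+j>J$, which happens for a fraction $\min\{j/J,1\}$ of the indices $k$. Therefore

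$$\gamma(V_j+v)\le\frac1J\sum_k\langle\bar g_k,\bar x_{k+j}-\bar x_{k-j}\rangle+2GD\min\{j/J,1\}.$$

Multiply by $\kappa_j/2$ and sum over $j$. The sequence $\frac12\sum_j\kappa_j(\bar x_{k+j}-\bar x_{k-j})$ has Fourier coefficients $iW\hat x$, so Parseval's identity gives (5). $\square$

**Lemma 7.** *In the setting of Lemma 6, the following estimates hold.*

*(i) If $\|Fx_s-Fx_t\|\le\Omega$ for all $s,t$, and $d_k\ge\varepsilon$ for all $k$, then for every real $m\ge1$,*

$$(\gamma\varepsilon\log m)^2\le\frac{\pi^2}2\Omega^2+44\gamma\Omega D+8\gamma GD\,\frac mJ.\tag{7}$$

*(ii) If $F$ is $\beta$-Lipschitzian, then*

$$\sum_{k=1}^Jd_k^2\le\frac{16GD}\gamma\,J^{1-2/q}.\tag{8}$$

**Proof.** Strong monotonicity gives

$$\|g_t-g_s\|^2\le\|Fx_t-Fx_s\|^2-\gamma^2\|x_t-x_s\|^2.\tag{9}$$

(i) By (9),

$$\sum_{\omega\ne0}\|\hat g\|^2=\frac1{2J^2}\sum_{k,l}\|\bar g_k-\bar g_l\|^2\le\frac{\Omega^2}2.$$

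Likewise $\sum_{\omega\ne0}\|\hat x\|^2\le D^2/2$. Use the weights of Lemma 4 in (5). Since $W(0)=0$ and $v\ge\varepsilon^2/2$, the Cauchy–Schwarz inequality gives

$$\gamma X^2+\frac{\gamma\varepsilon^2}8\log^2m\le\frac\pi2\Omega X+\frac{11}2\Omega D+GD\,\frac mJ.$$

Now (7) follows from $\frac\pi2\Omega X-\gamma X^2\le\pi^2\Omega^2/(16\gamma)$.

(ii) Let $a=2/q\in(0,1)$ and $b=\sqrt{\beta^2-\gamma^2}$, so that $\tan(\pi a/2)=\gamma/b$. Define the weights by $\sum_j\kappa_jz^j=1-(1-z)^a$. They are positive and sum to one. Since $U-iW=(1-e^{i\omega})^a$, we have $|W|\le(\gamma/b)U$.

By (9) and the convexity of the squared norm, $\frac1J\sum_k\|\bar g_{k+j}-\bar g_k\|^2\le b^2(V_j+v)$. Summing with weights $\kappa_j/2$ gives $\sum_\omega U\|\hat g\|^2\le b^2(X^2+v/2)$. Hence

$$\sum_\omega|W|\,\|\hat g\|\,\|\hat x\|\le\gamma X\sqrt{X^2+v/2}\le\gamma X^2+\frac{\gamma v}4.$$

Moreover,

$$\sum_j\kappa_j\min\{j/J,1\}\le2\sum_j\kappa_j(1-e^{-j/J})=2(1-e^{-1/J})^a\le2J^{-a}.$$

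Thus (5) gives $\gamma v/4\le2GDJ^{-a}$, which is (8). $\square$

To pass from the path to the algorithm, we make the argument of [5] uniform over $\mathcal P$. The step size may drop at an arbitrarily late time, so such steps are treated separately.

**Lemma 8.** *Under (C₁)–(C₄), for all $n\ge1$,*

$$\|w_n-y_{\alpha_n}\|^2\le C\big(M^2n^{-p}+n^{-2(1-p)}\big).$$

**Proof.** Write $\tilde y_n=y_{\alpha_n}$ and $\rho=\sqrt2-1$, and fix $\mu'\in(\mu,\rho)$. Put

$$E_n=\|u_n-\tilde y_n\|^2+\rho\|u_n-z_{n-1}\|^2,\qquad E_n'=\|w_{n+1}-\tilde y_n\|^2+\rho\|w_{n+1}-z_n\|^2.$$

For $n\ge1$, the steps $\lambda_n$ are nonincreasing and at least $\min\{\lambda_1,\mu/L\}$. Call $n$ *regular* if $\mu\lambda_n\le\mu'\lambda_{n+1}$. At most $C$ indices are not regular.

We have $\tilde y_n=P_{\mathcal C}[\tilde y_n-\lambda_n(A\tilde y_n+\alpha_nF\tilde y_n)]$. Also, $z_n$ is unchanged if $P_{\mathcal C}$ is replaced by $P_{T_n}$ in its definition. Since projections are nonexpansive,

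$$\|z_n-\tilde y_n\|\le C\sqrt{E_n}+CM\alpha_n,\qquad\|w_{n+1}-z_n\|\le\lambda_1L\|z_n-z_{n-1}\|.$$

Consequently, for every $n$,

$$E_n'\le CE_n+CM^2\alpha_n^2.\tag{10}$$

The same reasoning bounds $w_1$, so $E_1\le C$.

Next, the projection inequality for $w_{n+1}$ and the inclusions $\tilde y_n,w_{n+1}\in T_n$ give

$$\begin{aligned}
\|w_{n+1}-\tilde y_n\|^2\le{}&\|u_n-\tilde y_n\|^2-\|u_n-z_n\|^2-\|w_{n+1}-z_n\|^2\\
&+2\lambda_n\langle Az_n+\alpha_nFu_n,\tilde y_n-z_n\rangle\\
&+2\lambda_n\langle Az_{n-1}-Az_n,w_{n+1}-z_n\rangle.
\end{aligned}$$

Since $\langle Az_n+\alpha_nF\tilde y_n,\tilde y_n-z_n\rangle\le0$, the second line is at most

$$2\lambda_n\alpha_n\Big(-\gamma\|u_n-\tilde y_n\|^2+\big((\beta+M)\|u_n-\tilde y_n\|+M\big)\|u_n-z_n\|\Big).$$

For regular $n$, the third line is at most

$$2\mu'\|z_n-z_{n-1}\|\|w_{n+1}-z_n\|\le\mu'\Big(\rho^{-1}\|u_n-z_n\|^2+\|u_n-z_{n-1}\|^2+\sqrt2\|w_{n+1}-z_n\|^2\Big).$$

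Here $\mu'/\rho<1$ and $1-\sqrt2\mu'>\rho$. Young's inequality therefore gives

$$E_n'\le(1-2\gamma\lambda_n\alpha_n+C\alpha_n^2)\|u_n-\tilde y_n\|^2+\mu'\|u_n-z_{n-1}\|^2+CM^2\alpha_n^2.$$

So there is $n_0$, independent of the problem, such that

$$E_n'\le(1-2c\alpha_n)E_n+CM^2\alpha_n^2\quad\text{for regular }n\ge n_0.\tag{11}$$

By (C₄) and Lemma 5, $\sqrt{E_{n+1}}\le\sqrt{E_n'}+C/n$. Hence $E_{n+1}\le(1+c\alpha_n)E_n'+C/(n^2\alpha_n)$. Put $\phi_n=M^2\alpha_n+(n\alpha_n)^{-2}$. For regular $n\ge n_0$, (11) gives

$$E_{n+1}\le(1-c\alpha_n)E_n+C\alpha_n\phi_n.$$

Since $\phi_{n+1}\ge(1-2/n)\phi_n$ and $p<1$, we may enlarge $n_0$ so that $\phi_{n+1}\ge(1-c\alpha_n/2)\phi_n$. At these indices,

$$E_{n+1}/\phi_{n+1}\le\max\{E_n/\phi_n,\ 2C/c\}.$$

At each of the boundedly many other indices, (10) gives $E_{n+1}/\phi_{n+1}\le C(1+E_n/\phi_n)$. Thus $E_n\le C\phi_n$ for all $n$. Finally, $\|w_n-u_n\|\le\sigma/n$. $\square$

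**Theorem 1.** *Assume (C₁)–(C₄). Then the sequence $(w_n)$ of Algorithm 1 converges strongly to $w^*$. Let $x$ be either this sequence or the regularization path. For $0<\varepsilon\le1/4$, uniformly over $\mathcal P$:*

*(i) if $M>0$ and $h=0$, then*

$$\mathcal N_\varepsilon(x)\le\exp\Big(\frac{\pi M}{\sqrt2\,\gamma\varepsilon}+\frac C{\sqrt\varepsilon}\Big);$$

*(ii) if $M>0$ and $0<h<1$, then $\mathcal N_\varepsilon(x)\le\exp(C\varepsilon^{h-1})$;*

*(iii) if $M=0$, then $\mathcal N_\varepsilon(x)\le C\varepsilon^{-q}$, provided that $p\le1-1/q$ in the case $x=(w_n)$.*

**Proof.** Convergence follows from Lemmas 1 and 8.

We first treat the path. Let $Q(r,\varepsilon)$ be the supremum of $1+\mathcal N_\varepsilon$ over its finite subsequences of diameter at most $r$. These are $F$-chains by Lemma 5, and we must bound $Q(D_0,\varepsilon)$. Lemma 3 gives

$$Q(r,\varepsilon)\le Q(r,\delta)\,Q(2\delta,\varepsilon).\tag{12}$$

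(i) Let $\delta=\sqrt\varepsilon$. Applied to $\delta$-fluctuations with $m=J$, $D=D_0$ and $\Omega=2G$, inequality (7) gives $\log Q(D_0,\delta)\le C/\delta$. Applied to $\varepsilon$-fluctuations with $m=J$, $D=2\delta$ and $\Omega=M+2\beta\delta$, it gives

$$\log Q(2\delta,\varepsilon)\le\frac{\pi M/\sqrt2+C\delta}{\gamma\varepsilon}+\log2.$$

The claim follows from (12).

(ii) Consider $J$ fluctuations of size at least $r/4$ in a subsequence of diameter at most $r\le D_0$. We may take $\Omega=Cr^h$. If $Jr\ge1$, then (7) with $m=Jr$ gives $\log(Jr)\le Cr^{h-1}$. Otherwise $J<1/r$. In both cases $\log(1+J)\le Cr^{h-1}$, so $\log Q(r,r/4)\le Cr^{h-1}$.

By (12), $Q(r,\varepsilon)\le Q(r,r/4)Q(r/2,\varepsilon)$. Also $Q(r,\varepsilon)=1$ for $r<\varepsilon$. Summing logarithms over $r=2^{-i}D_0\ge\varepsilon$ proves the claim.

(iii) By (8), the number of $\varepsilon$-fluctuations is at most $(16GD_0/(\gamma\varepsilon^2))^{q/2}$.

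We now turn to $(w_n)$. For $0<\eta<\varepsilon/2$, Lemma 8 gives an index $n_\eta$, polynomial in $1/\eta$, such that $\|w_n-y_{\alpha_n}\|\le\eta$ for $n\ge n_\eta$. Hence

$$\mathcal N_\varepsilon\big((w_n)\big)\le n_\eta+\mathcal N_{\varepsilon-2\eta}\big((y_\alpha)\big).\tag{13}$$

In case (i), take $\eta=\varepsilon^2$ and note that $1/(\varepsilon-2\varepsilon^2)=1/\varepsilon+O(1)$. In the other cases, take $\eta=\varepsilon/4$. In case (iii), this gives $n_\eta\le C\varepsilon^{-1/(1-p)}\le C\varepsilon^{-q}$. $\square$

Theorem 1 immediately gives a rate of metastability.

**Corollary 1.** *Under the assumptions of Theorem 1, let $J$ be the integer part of the applicable bound for $(w_n)$. For any indices $n_0<n_1<\dots<n_{J+1}$, there is $i\le J$ such that $\|w_k-w_l\|<\varepsilon$ for all $k,l\in[n_i,n_{i+1}]$.*

**Proof.** Otherwise there would be $J+1$ fluctuations. $\square$

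Lemma 7 also applies to Galerkin approximations. Feischl [19] proved a sublinear quasi-orthogonality estimate for linear inf-sup stable problems. The following counterpart allows nonlinear mappings without a potential.

**Corollary 2.** *Let $F$ be $\beta$-Lipschitzian and $\gamma$-strongly monotone, with $Fx^*=0$. Let $\mathcal V_0\subset\mathcal V_1\subset\cdots$ be closed subspaces, and let $x_k\in\mathcal V_k$ satisfy $Fx_k\perp\mathcal V_k$. Then*

$$\sum_{k=0}^{n-1}\|x_{k+1}-x_k\|^2\le32(\beta/\gamma)^3\,n^{1-2/q}\,\|x^*-x_0\|^2.$$

**Proof.** The sequence $x_n,x_{n-1},\dots,x_0$ is an $F$-chain. Since $\gamma\|x_k-x^*\|^2\le\langle Fx_k,x_0-x^*\rangle$, we have $\|x_k-x^*\|\le r:=(\beta/\gamma)\|x_0-x^*\|$. Apply (8) with $D=2r$ and $G=\beta r$. $\square$

**Remark 2.** If $F=\nabla f$, then $f(x_t)-f(x_s)\ge\frac\gamma2\|x_t-x_s\|^2$ for $s<t$ along a chain. So the path has at most $2GD_0/(\gamma\varepsilon^2)$ fluctuations, however rough $F$ is. The larger counts below therefore require mappings without a potential.

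## 4. Extremal Examples

In this section, $\dim\mathcal H=\infty$.

A *method* is a deterministic procedure that knows $\mathcal C$, $F$ and the constants of $\mathcal P$. At step $l$, it chooses a point $\xi_l$ using the earlier answers, receives $A\xi_l$, and returns a point $o_l$. It is *convergent* if $o_l\to w^*$ strongly on every problem in $\mathcal P$. Algorithm 1 under (C₄) is such a method. Define

$$\mathcal N^*(\varepsilon)=\inf_{\text{convergent methods}}\ \sup_{\mathcal P}\ \mathcal N_\varepsilon\big((o_l)\big).$$

We first show that a convergent method can be made to follow a prescribed finite chain.

**Lemma 9.** *Let $F$ be continuous and satisfy (C₂). Let $x_0,\dots,x_m$ be an $F$-chain with $\|x_k\|<R$ and $\|Fx_k\|<\beta R+M$. For every convergent method and every $\delta>0$, there is a problem in $\mathcal P$, with this $F$, on which the outputs come within $\delta$ of $x_0,\dots,x_m$ in this order. In this problem, $\mathcal C=\mathcal H$ and $A$ is the gradient of a convex function.*

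**Proof.** Choose a unit vector $e$ orthogonal to all $x_k$, and put $K_k=\operatorname{conv}\{x_k,\dots,x_m\}$. Let $w$ solve $VI(F,K_k+te)$, and write $x'=x_k+te$. The chain property gives $\langle Fx_k,w-x'\rangle\ge0$. Hence

$$\gamma\|w-x'\|^2\le-\langle Fx',w-x'\rangle\le\|Fx_k-Fx'\|\,\|w-x'\|.$$

So $w\to x_k$ as $t\to0$. Choose a closed interval $I_0$ around $0$ such that, for all $k$ and all $t\in I_0$, the point $w$ is within $\delta/2$ of $x_k$ and satisfies the bounds in (C₃).

We answer the queries by constructing convex functions $0=f_0\le f_1\le\cdots$ and points $\eta_l$ with $f_l(\eta_l)>0$. We also keep a stage index, initially $k_1=0$.

Given $\xi_l$, choose a nondegenerate closed interval $I_l$ in the interior of $I_{l-1}$, at most half as long, that does not contain $\langle\xi_l,e\rangle$. Put

$$S_l=K_{k_l}+I_le,\qquad f_l=\max\{f_{l-1},\ \delta_l\operatorname{dist}(\cdot,S_l)\}.$$

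Here $\delta_l\in(0,1]$ is so small that

$$\delta_l<\operatorname{dist}(\langle\xi_l,e\rangle,I_l),\qquad f_l(\eta_j)=f_{l-1}(\eta_j)\quad(j<l).\tag{14}$$

This is possible because $f_{l-1}(\eta_j)>0$ for $j<l$. Let

$$\eta_l=\operatorname{prox}_{f_l}\xi_l=\operatorname*{argmin}_z\big\{f_l(z)+\tfrac12\|z-\xi_l\|^2\big\},$$

and answer $L(\xi_l-\eta_l)$. Set $k_{l+1}=k_l+1$ if $\|o_l-x_{k_l}\|<\delta$ and $k_l<m$. Otherwise set $k_{l+1}=k_l$.

We check that $f_l(\eta_l)>0$. The sets $S_l$ decrease, so $S_l$ is the zero set of $f_l$. Suppose $\eta_l\in S_l$. For small $|t|$, we have $f_{l-1}(\eta_l+te)=0$, and thus $f_l(\eta_l+te)\le\delta_l|t|$. Since $\xi_l-\eta_l\in\partial f_l(\eta_l)$, it follows that $|\langle\xi_l-\eta_l,e\rangle|\le\delta_l$. This contradicts (14), because $\langle\eta_l,e\rangle\in I_l$.

Now let $f=\sup_lf_l$. This function is convex and $1$-Lipschitzian. Its minimizers form the set $\bigcap_lS_l=K_k+te$, where $k$ is the final value of $k_l$ and $\{t\}=\bigcap_lI_l$. Since $f\ge f_l$ with equality at $\eta_l$, we have $\operatorname{prox}_f\xi_l=\eta_l$.

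All answers are therefore values of $A=L(I-\operatorname{prox}_f)$. By [22], $A$ is the $L$-Lipschitzian gradient of a convex function, and its zeros are the minimizers of $f$. So the problem belongs to $\mathcal P$, and its solution is within $\delta/2$ of $x_k$.

The method converges, so eventually $\|o_l-x_k\|<\delta$. This forces $k=m$. The rule for changing stages gives the required visits. $\square$

Taking $\delta$ small, we obtain the following principle:

$$\text{if such a chain has }J\text{ fluctuations of size }>\varepsilon,\text{ then }\mathcal N^*(\varepsilon)\ge J.\tag{15}$$

In the examples, a complex Hilbert space is regarded as a real one by taking the real part of the inner product. Only finitely many vectors are used, so their complex span embeds isometrically in $\mathcal H$.

**Example 1** (Lipschitzian mappings). Let $b,r>0$, and define $a\in(0,1)$ by $\tan(\pi a/2)=\gamma/b$. In $L^2((0,\infty),\omega^{-1-a}d\omega;\mathbb C)$, put $x_t(\omega)=e^{i\omega t}-1$. For $t\ge0$,

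$$Z(t):=\int_0^\infty(1-e^{i\omega t})\,\omega^{-1-a}\,d\omega=c_a\,t^ae^{-i\pi a/2},\qquad c_a>0.$$

For $0\le s\le t$, it follows that

$$\int_0^\infty\overline{x_s}\,(x_t-x_s)\,\omega^{-1-a}\,d\omega=Z(t)-Z(s)-Z(t-s)\in e^{-i\pi a/2}\,\mathbb R.$$

Since $\arg(\gamma+ib)=\pi/2-\pi a/2$, we obtain $\langle(\gamma+ib)x_s,x_t-x_s\rangle=0$. Also $\|x_t-x_s\|^2=2\operatorname{Re}Z(t-s)$. After rescaling, $x_0=0$ and $\|x_t-x_s\|=r|t-s|^{a/2}$.

Take the points $x_{k/J}$, $0\le k\le J$. Let $B$ act as multiplication by $i$ on their complex span and as zero on its orthogonal complement. These points lie in the ball of radius $r$ and form a $(\gamma I+bB)$-chain with $J$ fluctuations of size $rJ^{-a/2}$.

Choose $b=\sqrt{\beta^2-\gamma^2}$ and $r=R/2$. Then $F=\gamma I+bB$ is $\gamma$-strongly monotone and $\beta$-Lipschitzian, and $2/a=q$. By (15),

$$\mathcal N^*(\varepsilon)\ge\Big(\frac R{2\varepsilon}\Big)^q-1.\tag{16}$$

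**Example 2** ($M>0$ and $0<h<1$). We cut off the rotation in Example 1. Let $\chi(s)=1$ on $[0,2]$, $\chi(s)=3-s$ on $[2,3]$, and $\chi(s)=0$ for $s\ge3$. Let $\psi(s)=3\min\{\max\{s-1,0\},2\}$. For a skew-adjoint $B$ with $\|B\|\le1$, define

$$\Psi x=\chi(\|x\|)Bx+\psi(\|x\|)\frac x{\|x\|},\qquad\Psi0=0.$$

This mapping equals $B$ on the unit ball. It is bounded and Lipschitzian with absolute constants, so $\|\Psi x-\Psi y\|\le C_1\|x-y\|^h$ for an absolute constant $C_1$.

To check monotonicity, let $s=\|x\|\notin\{0,1,2,3\}$, and write a direction as $u=u_1x/s+u_2$ with $u_1\in\mathbb R$ and $u_2\perp x$. Then

$$\langle\Psi'(x)u,u\rangle=\chi'(s)u_1\langle Bx,u_2\rangle+\psi'(s)u_1^2+\frac{\psi(s)}s\|u_2\|^2.$$

For $2<s<3$, this is at least $3u_1^2-3|u_1|\|u_2\|+\frac32\|u_2\|^2\ge0$. For other $s$, the first term vanishes and the others are nonnegative. Integration along segments shows that $\Psi$ is monotone.

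Now put $r=4\varepsilon$ and $b=Mr^{h-1}/C_1$. Take $a$, the chain and $B$ from Example 1, with $J=\lfloor2^{2/a}\rfloor$. The mapping $Fx=\gamma x+br\Psi(x/r)$ satisfies (C₂) and equals $\gamma I+bB$ on the ball of radius $r$. The chain has $J$ fluctuations of size at least $2\varepsilon$. It satisfies the bounds of Lemma 9 for small $\varepsilon$, because $r\to0$ and $br\to0$. Since $2/a\ge\pi b/\gamma$, (15) gives

$$\log\mathcal N^*(\varepsilon)\ge c\,\varepsilon^{h-1}\quad\text{for small }\varepsilon.\tag{17}$$

**Example 3** (generalized Lipschitzian mappings, $M>0$ and $h=0$). To obtain the exact constant, we let the strength of the rotation vary with the frequency. Fix $\delta\in(0,1/4)$ and $\varphi\in(0,\pi/2)$ with $(1+\delta)\sin\varphi>1$. Put

$$\gamma'=(1+\delta)\gamma,\qquad r=\frac{(1+\delta)\varepsilon}2,\qquad b=\gamma'\tan\varphi,\qquad\Lambda=\frac{\pi M}{\sqrt2\,(1+\delta)^3\gamma\varepsilon}.$$

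The asymptotic notation below refers to $\varepsilon\to0$ with $\delta$ fixed.

*Two integrals.* For $\psi\in C^1[0,1-\delta]$, uniformly in $\tau\in[\delta,1-2\delta]$,

$$\begin{aligned}
\Lambda\int_0^{1-\delta}\psi(\theta)\sin\big(e^{\Lambda(\tau-\theta)}\big)\,d\theta&=\frac\pi2\psi(\tau)+O(1/\Lambda),\\
\int_0^{1-\delta}\psi(\theta)\Big(1-\cos\big(e^{\Lambda(\tau-\theta)}\big)\Big)\,d\theta&=\int_0^\tau\psi(\theta)\,d\theta+O(1/\Lambda).
\end{aligned}\tag{18}$$

To see this, substitute $s=\Lambda(\tau-\theta)$, whose range contains $[-\delta\Lambda,\delta\Lambda]$, and integrate by parts. For the first formula, use on each half-line the primitive

$$\int_0^{e^s}\frac{\sin u}u\,du-\frac\pi2\mathbf 1_{s>0}=O(e^{-|s|})$$

of $\sin(e^s)$. Its jump at $0$ produces the main term. For the second, use the fact that $1-\cos(e^s)-\mathbf 1_{s>0}$ has a bounded primitive on $\mathbb R$.

*The curves.* In $L^2([0,1-\delta];\mathbb C)$, define

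$$Y_t(\theta)=\frac r{1-\theta}\exp\big(ite^{-\Lambda\theta}\big),\qquad Z_t(\theta)=\frac{iM}{\sqrt2}\exp\big(ite^{-\Lambda\theta}\big).$$

Let $t-s=e^{\Lambda\tau}$ with $\tau\in[\delta,1-2\delta]$. Then (18) gives

$$\begin{aligned}
\langle Z_s,Y_t-Y_s\rangle&=\frac{\pi Mr}{2\sqrt2\,\Lambda}\cdot\frac{1+o(1)}{1-\tau}=\gamma'r^2\,\frac{1+\delta+o(1)}{1-\tau},\\
\langle Y_s,Y_t-Y_s\rangle&=-r^2\Big(\frac1{1-\tau}-1+o(1)\Big),\\
\|Z_t-Z_s\|^2&=M^2(\tau+o(1)).
\end{aligned}\tag{19}$$

*The chain.* Let $J=\lfloor e^{(1-3\delta)\Lambda}\rfloor$ and $t_k=ke^{\delta\Lambda}$ for $1\le k\le J$. Then (19) applies to every pair $t_k<t_l$. With $e_k$ the standard basis of $\mathbb C^J$, define in $L^2\oplus\mathbb C^J$

$$x_k^\pm=\big(Y_{t_k},\ re^{\pm i\varphi}e_k\big),\qquad g_k^\pm=\big(Z_{t_k},\ ibre^{\pm i\varphi}e_k\big),\qquad f_k^\pm=\gamma'x_k^\pm+g_k^\pm.$$

Order the points as $x_1^-,x_1^+,x_2^-,x_2^+,\dots$. Within a pair, $\|x_k^+-x_k^-\|=2r\sin\varphi>\varepsilon$, and

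$$\langle f_k^-,x_k^+-x_k^-\rangle=r^2\big(b\sin2\varphi-\gamma'(1-\cos2\varphi)\big)=0.$$

For $k<l$ and any signs $\varsigma,\varsigma'$, the $\mathbb C^J$ component contributes $-\gamma'r^2$ to the next inner product. By (19), for small $\varepsilon$,

$$\langle f_k^\varsigma,x_l^{\varsigma'}-x_k^\varsigma\rangle=\gamma'r^2\,\frac{\delta+o(1)}{1-\tau}>0.$$

*The mapping.* Each $g_k^\pm$ is the image of $x_k^\pm$ under the same skew-adjoint multiplication operator. Hence the pairs

$$\big(x_k^\pm,\ f_k^\pm-\gamma x_k^\pm\big)=\big(x_k^\pm,\ g_k^\pm+\delta\gamma x_k^\pm\big)$$

satisfy the hypothesis of Lemma 2. We have $\|x_k^\pm\|=O(\varepsilon)$. So, by (19), the second entries of these pairs form a set of diameter at most $M\sqrt{1-2\delta}+o(1)<M$.

Lemma 2 now gives a continuous monotone $\Psi$ whose range has diameter at most $M$. The mapping $F=\gamma I+\Psi$ satisfies (C₂), and $Fx_k^\pm=f_k^\pm$. Since $\|f_k^\pm\|\le M/\sqrt2+O(\varepsilon)$, the bounds of Lemma 9 hold.

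Thus (15) gives $\mathcal N^*(\varepsilon)\ge J$ for small $\varepsilon$. Letting first $\varepsilon\to0$ and then $\delta\to0$, we obtain

$$\liminf_{\varepsilon\to0}\ \varepsilon\log\mathcal N^*(\varepsilon)\ge\frac{\pi M}{\sqrt2\,\gamma}.\tag{20}$$

**Theorem 2.** *Let $\dim\mathcal H=\infty$, and let $\mathcal P$ be defined by (C₁)–(C₃). As $\varepsilon\to0$, the optimal number of fluctuations among deterministic convergent methods satisfies:*

*(i) if $M>0$ and $h=0$, then $\varepsilon\log\mathcal N^*(\varepsilon)\to\dfrac{\pi M}{\sqrt2\,\gamma}$;*

*(ii) if $M>0$ and $0<h<1$, then $\log\mathcal N^*(\varepsilon)=\Theta(\varepsilon^{h-1})$;*

*(iii) if $M=0$, then $\mathcal N^*(\varepsilon)=\Theta\big(\varepsilon^{-\pi/\arcsin(\gamma/\beta)}\big)$.*

*The same asymptotics hold for the worst case over $\mathcal P$ of the regularization path, and of Algorithm 1 with the parameters of Theorem 1.*

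**Proof.** Theorem 1 gives all the upper bounds. Inequalities (20), (17) and (16) give the lower bounds for $\mathcal N^*$, and hence for Algorithm 1. To transfer them to the path, use (13) with $p=1/2$ and the same choices of $\eta$ as before. The term $n_\eta$ is polynomial in $1/\varepsilon$ in cases (i) and (ii), and is $O(\varepsilon^{-2})=o(\varepsilon^{-q})$ in case (iii). $\square$

**Remark 3.** In Lemma 9, we may forbid a change of stage before any prescribed step $n$. Apply this to Example 1 with $J=1$ and $\delta=R/8$. For every convergent method and every $n$, some problem in $\mathcal P$ then has $\|o_l-w^*\|\ge R/4$ at a step $l\ge n$. So Theorem 1 cannot be strengthened to a uniform rate of convergence.

## 5. Conclusions

We have given the strong convergence theorem of Wang, Gao and Jiang a quantitative form that needs no error bound. On the classes (C₁)–(C₃) in infinite dimension, the optimal number of $\varepsilon$-fluctuations is polynomial in $1/\varepsilon$ for Lipschitzian upper-level mappings and exponential for generalized Lipschitzian ones. We determined the exact exponent in the first case and the exact leading constant of the logarithm in the second. With the parameters of Theorem 1, the regularized Popov's method is optimal in this sense among all deterministic convergent methods, for every number of inertial steps.

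The hard problems depend on $\varepsilon$ and on the method, and the dimension they use grows as $\varepsilon\to0$. The sharp behavior in a fixed finite dimension, the leading constant for $0<h<1$, and randomized methods are not treated here.
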